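# On almost best $n$-term approximation with spline framelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that best $n$-term approximation from a redundant wavelet frame can be matched, signal by signal and up to any prescribed factor, by a polynomial-time algorithm. The frame may be any framelet system on $\mathbb R^d$ built from a tensor product B-spline of order at least two by the Oblique Extension Principle, with finite masks and a strictly positive fundamental function. It may also be a dyadically oversampled Haar or Daubechies system. For fixed $\varepsilon>0$ and a function given by $M$ scaling coefficients, the algorithm returns a combination of at most $(1+\varepsilon)n$ frame elements whose $L_2$ error is at most $1+\varepsilon$ times the best $n$-term error. It uses $O((M+n)^2)$ arithmetic operations, and almost linearly many if a small additive error is tolerated. In $L_p$, $1<p<\infty$, we obtain the same result with a constant in place of $1+\varepsilon$. The extra terms cannot be avoided in general: for the twice oversampled Haar system, it is NP-hard to come within any finite factor of the best error with $n$ terms.

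*Key words and phrases.* Framelets, best $n$-term approximation, Lebesgue-type inequality, coherent dictionary, approximation scheme, NP-hardness.

## 1. Introduction

This paper concerns the computation of sparse approximations from a redundant wavelet frame. For a wavelet basis, keeping the $n$ largest terms of $f$ gives an $L_p$ error within a constant of the best $n$-term error $\sigma_n(f)_p$ [23]. A bound of this kind, valid for each individual $f$, is called a Lebesgue-type inequality.

Gribonval and Nielsen [15] showed that twice oversampled spline framelets with a positive fundamental function have the same approximation spaces as a wavelet basis. They also gave a fast algorithm that attains the optimal rates; see [3] for extensions. Whatever redundancy gains must therefore be sought for individual functions, and they point out that their algorithm satisfies no Lebesgue-type inequality [15, §6.1]. The gap can be large. The function $\chi_{[-1/2,0)}-\chi_{[0,1/2)}$ is a single element of the twice oversampled Haar system, but it has infinitely many nonzero Haar coefficients.

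When the dictionary is part of the input, best $n$-term approximation is NP-hard [9, 20]. Lebesgue-type inequalities for greedy algorithms are known under small coherence [13, 24], or under the restricted isometry property and related conditions [5, 17]. These hypotheses exclude short linear dependences, whereas the twice oversampled Haar system contains four dependent elements. Near-best approximation from coherent dictionaries is also assumed as a subroutine in signal space compressed sensing [8, 14], where its availability is raised as an open problem. Near-best algorithms do exist for approximation on trees [2], but there the index set is constrained.

We prove that, for the spline framelet systems of Section 2.3 and in any dimension, one can compute a combination $A$ of at most $(1+\varepsilon)n$ framelets with
$$\|f-A\|_2\le(1+\varepsilon)\,\sigma_n(f)_2 .$$
The comparison is with all $n$-term sums from the infinite dictionary, however large their coefficients and however much they cancel. We also prove that, for one of the dictionaries covered, $(1+\varepsilon)n$ cannot be replaced by $n$ unless P = NP.

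The algorithm has two stages. The first moves from fine to coarse levels and removes the whole trace that an isolated group of framelets leaves on the coarser levels. Such traces are akin to the wavelet footprints of Dragotti and Vetterli [11]. This stage loses constant factors. The second stage removes the loss by cutting the problem into pieces of bounded size, using the shifting technique of Baker [1] in the multiscale form of [12]. The main new step is Proposition 4.9, which makes such cutting possible in the presence of arbitrary cancellation.

The paper is organized as follows. Section 2 contains the definitions, including the one hypothesis on the dictionary that both stages need: a wavelet basis must lie in its finite span. Section 3 verifies this for spline framelets. Section 4 states and proves the Lebesgue-type inequalities. Section 5 contains the hardness result and some open questions, and Section 6 discusses what the results mean for compression.

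## 2. Wavelets, framelets and sparse approximation

We fix $d\ge1$ and $1<p<\infty$, with conjugate exponent $p'$. We write $|x|$ for the maximum norm and $B(x,s)$ for the closed cube of center $x$ and radius $s$. Constants $C$ depend only on $p$, the wavelet system and the dictionary.

Put $h_{j,k}=2^{jd/p}h(2^j\cdot-k)$. For dual functions, which carry a tilde, $p$ is replaced by $p'$. We call $(j,k)\in\mathbb Z\times\mathbb Z^d$ the **node** of $h_{j,k}$, $j$ its **level** and $2^{-j}k$ its **center**.

**2.1. Bi-orthogonal wavelets.** By a wavelet system we mean a dyadic bi-orthogonal multiresolution system, with scaling functions $\phi,\tilde\phi$ and wavelets $\theta^e,\tilde\theta^e$, $1\le e<2^d$, such that:

- the generators are bounded and compactly supported, with finite masks;
- $\|\phi(\cdot+y)-\phi\|_1\le C|y|^\gamma$ for some $0<\gamma\le1$;
- $\{\theta^e_{j,k}\}$ is an unconditional basis of $L_p$.

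Tensor products of the Haar and Daubechies systems qualify. So do those of the spline systems of [6], in which $\phi$ is a B-spline and the wavelet has any sufficiently large number of vanishing moments of the right parity. For unconditionality see [19].

Let $V_j$ be the space of **finite** combinations of the $\phi_{j,k}$, and let $P_jh=\sum_k\langle h,\tilde\phi_{j,k}\rangle\phi_{j,k}$. Then $P_jP_{j'}=P_{\min(j,j')}$, and $P_{j+1}-P_j$ is the projection onto the wavelets of level $j$. On $V_j$ the $L_p$ norm is equivalent to the $\ell_p$ norm of the coefficients, and
$$\|P_jh\|_p\le C\|h\|_p,\qquad \|P_jh\|_q\le C2^{jd(1-1/q)}\|h\|_1\quad(1\le q\le\infty).\tag{2.1}$$
If $c$ is the sequence of wavelet coefficients of $h$, then [23, 10]
$$C^{-1}\|c\|_{\ell_{p,\infty}}\le\|h\|_p\le C\|c\|_{\ell_{p,1}}\le C\|c\|_{\ell_1}^{1/p}\|c\|_{\ell_\infty}^{1/p'}.\tag{2.2}$$

**2.2. Admissible dictionaries.** Let $F$ be a finite subset of $V_\kappa$, where $\kappa\ge1$. The elements of $X(F)=\{g_{j,k}:g\in F,\ j\in\mathbb Z,\ k\in\mathbb Z^d\}$ are called **atoms**. Let $\Sigma_n$ be the set of combinations of at most $n$ atoms, and let
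$$\sigma_n(f)_p=\inf_{S\in\Sigma_n}\|f-S\|_p .$$
Let $\mathcal S_j$ be the space of finite combinations of atoms of levels at least $j$.

**Definition 2.1.** The dictionary $X(F)$ is **admissible** if every $\theta^e$ belongs to $\mathcal S_0$.

The map $h\mapsto h_{j,k}$ takes atoms of nonnegative level to atoms. In an admissible dictionary, each wavelet of level $j$ therefore lies in $\mathcal S_j\cap\Sigma_C$. If $s\in\mathcal S_j$, then $s-P_js$ is a finite sum of wavelets of levels at least $j$. Hence
$$P_j\mathcal S_j\subset\mathcal S_j\cap V_j.\tag{2.3}$$

Enlarging $F$ preserves admissibility. In particular this applies to dyadic oversampling, which replaces $X(F)$ by $X_{2^s}(F)$, the dictionary generated by the functions $g(\cdot-2^{-s}k)$, $k\in\{0,\dots,2^s-1\}^d$. Every dyadically oversampled wavelet basis of the type above is thus admissible.

**2.3. Spline framelets.** Let $\phi$ be the tensor product B-spline of order $r$, with mask $\tau^0(z)=\prod_i((1+z_i)/2)^r$. Given finitely many Laurent polynomials $\tau^\ell$, $\ell\ge1$, define $\Psi=\{\psi^\ell\}\subset V_1$ by $\hat\psi^\ell(2\xi)=\tau^\ell(e^{-i\xi})\hat\phi(\xi)$. Operations on $z$ are taken coordinatewise. We call $X(\Psi)$ a **spline framelet system of order $r$** if, on the unit torus and for all $\omega\in\{\pm1\}^d$,
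$$\Theta(z^2)\tau^0(z)\overline{\tau^0(\omega z)}+\sum_{\ell\ge1}\tau^\ell(z)\overline{\tau^\ell(\omega z)}=\begin{cases}\Theta(z),&\omega=\mathbf 1,\\0,&\omega\ne\mathbf 1,\end{cases}\tag{2.4}$$
where the fundamental function $\Theta$ is a Laurent polynomial, positive on the torus, with $\Theta(\mathbf 1)=1$.

This is the Oblique Extension Principle [7], and it makes $X(\Psi)$ a tight frame of $L_2$. The case $\Theta=1$ is the Unitary Extension Principle [21]. Positivity of $\Theta$ is also the hypothesis of [15]. Taking $z=\omega=\mathbf 1$ shows that $\int\psi^\ell=0$.

**2.4. Signals and cost.** A **signal of size $M$** is a function $f=\sum c_k\phi_{0,k}$, where $k$ runs over a lattice cube $\{0,\dots,s-1\}^d$ and $M=s^d$. Other resolutions reduce to this one by dilation. We count arithmetic operations and comparisons at unit cost. An algorithm may store finitely many constants depending on the dictionary, $p$ and $\varepsilon$.

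## 3. Admissibility of spline framelet systems

In [15, Theorem 3.1] a wavelet is expanded in the half-integer shifts of the framelets. Here we use framelets of several levels, which makes oversampling unnecessary.

**Theorem 3.1.** *Every spline framelet system of order $r\ge2$ is admissible with respect to a suitable spline wavelet system.*

*Proof.* For a Laurent polynomial $q$, let $[q]_j\in V_j$ have Fourier transform $q(e^{-i\xi/2^j})\hat\phi(\xi/2^j)$. Then $[q]_0=[q(z^2)\tau^0(z)]_1$. The set
$$I=\{q:[q]_0\in\mathcal S_0\}=\{q:[q]_1\in\mathcal S_1\}$$
is an ideal. Let $\mathcal Z$ be its zero set in $(\mathbb C\setminus\{0\})^d$.

It suffices to prove that $\mathcal Z\subset\{\mathbf 1\}$. Indeed, by the Nullstellensatz, $I$ then contains every $q$ that vanishes to some fixed order $K$ at $\mathbf 1$. Every element of $V_1$ with $K$ vanishing moments then lies in $\mathcal S_1\subset\mathcal S_0$, and we choose wavelets from [6] with at least $K$ vanishing moments.

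Define Laurent polynomials $\mathcal Lq$ and $\mathcal Mq$ by
$$\mathcal Lq(z^2)=\sum_\omega\tau^0(\omega z^{-1})q(\omega z),\qquad \mathcal Mq(z^2)=\prod_\omega q(\omega z).$$
Multiplying (2.4) by $q(\omega z)$ and summing over $\omega$ gives
$$[\Theta q]_1-[\Theta\,\mathcal Lq]_0\in\operatorname{span}\{\psi^\ell_{0,k}\}\subset\mathcal S_0.\tag{3.1}$$
We derive three properties of $\mathcal Z$.

(1) *Every $w\in\mathcal Z$ has a square root in $\mathcal Z$.* Otherwise some $q\in I$ is nonzero at all square roots of $w$, so that $\mathcal Mq(w)\ne0$. But $\mathcal Mq\in I$, because $\mathcal Mq(z^2)\tau^0(z)$ is a multiple of $q$.

(2) *If $w\in\mathcal Z$ and $\Theta(w)\ne0$, then $\mathcal Z$ contains every square root $z$ of $w$ with no coordinate equal to $-1$.* By (3.1), $q\in I$ implies $\Theta\,\mathcal Lq\in I$, and hence $\mathcal Lq(w)=0$. Apply this after multiplying $q$ by a polynomial that equals $1$ at $z$ and $0$ at the other square roots. We get $\tau^0(z^{-1})q(z)=0$, so $q(z)=0$.

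(3) *If $z$ is on the torus and $z^2\in\mathcal Z$, then*
$$\frac1{\Theta(z^2)}=\sum_\omega\frac{|\tau^0(\omega z)|^2}{\Theta(\omega z)}.$$
To see this, take $q=\tau^0(z)\prod_{\omega\ne\mathbf 1}\Theta(\omega z)$. Then $[\Theta q]_1=[\mathcal M\Theta]_0$, so $\mathcal M\Theta-\Theta\,\mathcal Lq\in I$ by (3.1). Evaluate this polynomial at $z^2$.

Now suppose that $w\in\mathcal Z$ and, say, $w_1\neq1$. By (1) we may assume that $w$ lies in a polyannulus $\{e^{-s}<|z_i|<e^s\}$ on which $\Theta$ has no zeros. Apply (2) repeatedly, taking both square roots in the first coordinate and the principal root in the others. Since $\mathcal Z$ is closed, it contains all points $(t,1,\dots,1)$ with $|t|=1$.

Put $\vartheta(t)=\Theta(t,1,\dots,1)$ and $Q(t)=((2+t+t^{-1})/4)^r$. Then (3) gives the identity of rational functions
$$\frac1{\vartheta(t^2)}=\frac{Q(t)}{\vartheta(t)}+\frac{Q(-t)}{\vartheta(-t)}.$$
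If $\vartheta$ is not constant, then, being positive on the circle, it has zeros of modulus greater than $1$. Let $t_0$ be one of these with least modulus. The left side has a pole at $\sqrt{t_0}$ and the right side does not. So $\vartheta$ is constant, and $t=i$ gives $2^{1-r}=1$. This contradicts $r\ge2$. $\square$

## 4. Lebesgue-type inequalities

The following is our main result. By Theorem 3.1 it applies to every spline framelet system of order $r\ge2$, with or without dyadic oversampling.

**Theorem 4.1.** *Let $p=2$, let $X(F)$ be admissible, and assume that $\int g=0$ for all $g\in F$. For each $\varepsilon>0$ there is a deterministic algorithm which, given a signal $f$ of size $M$ and an integer $n\ge1$, returns a combination $A$ of at most $(1+\varepsilon)n$ atoms with*
$$\|f-A\|_2\le(1+\varepsilon)\,\sigma_n(f)_2.$$
*It uses at most $C(M+n)^2+C_\varepsilon(M+n)$ operations. If an additional error $\zeta\|f\|_2$ is allowed, where $0<\zeta<1$, then $(M+n)^2$ can be replaced by*
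$$(M+n)\log\log\big(4(M+n)/\zeta\big).\tag{4.1}$$

The first stage of the algorithm works in every $L_p$ and needs no vanishing moment.

**Theorem 4.2.** *Let $1<p<\infty$ and let $X(F)$ be admissible. Given a signal $f$ of size $M$ and $n\ge1$, one can compute $S\in\Sigma_{Cn}$ with $\|f-S\|_p\le C\sigma_n(f)_p$ in $C(M+n)^2$ operations. If an additional error $\zeta\|f\|_p$ is allowed, the cost is at most $C$ times (4.1).*

After fixing constants in Section 4.1, we describe the structure of an arbitrary $n$-term sum in Section 4.2. Sections 4.3 and 4.4 prove Theorem 4.2. Section 4.5 shows how to cut an $n$-term sum stably into pieces, and Section 4.6 deduces Theorem 4.1.

**4.1. Local spaces and blocks of levels.** Choose an integer $a\ge1$ such that $B(0,a)$ contains the supports of all generators of the wavelet system and of all $g\in F$. Then $P_j$ enlarges supports by at most $2a2^{-j}$. Put
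$$b=(2^\kappa+4)a,\qquad\rho=2b+7a,$$
$$Y_{j,k}=\{y\in\mathcal S_j\cap V_{j+\kappa}:\operatorname{supp}y\subset B(2^{-j}k,\rho2^{-j})\},\qquad Z_{j,k}=Y_{j,k}\cap V_j .$$
Each $Y_{j,k}$ is the image of the finite-dimensional space $Y_{0,0}\subset\mathcal S_0$ under $h\mapsto h_{j,k}$. Therefore $Y_{j,k}\subset\Sigma_C$.

We group the levels in blocks of $m$. For $j\in m\mathbb Z$ let
$$\Delta_j=P_j-P_{j-m},\qquad\delta_{j,k}(h)=\langle\Delta_jh,\tilde\phi_{j,k}\rangle,\qquad\|h\|_*=\sup_{j\in m\mathbb Z,\,k}|\delta_{j,k}(h)|.$$
Suppose that $u=\sum u_k\phi_{j,k}$ is supported in a cube of radius $\rho2^{-j}$. By (2.1) with $q=\infty$, the level $j$ scaling coefficients of $P_{j-m}u$ are at most $C2^{-md}\max|u_l|$, with $C$ independent of $m$. We fix $m$ so large that $a2^m\ge\rho$ and, for all such $u$ and all $k$,
$$|\delta_{j,k}(u)-u_k|\le\tfrac14\max_l|u_l|.\tag{4.2}$$
In particular $\|u\|_p\le C\max_k|\delta_{j,k}(u)|$. Finally put $W=b2^m$.

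The functionals $\delta_{j,k}$ are local:
$$\delta_{j,k}(h)=0\quad\text{if $h$ vanishes on }B(2^{-j}k,3a2^{m-j}).\tag{4.3}$$
Each $\delta_{j,k}(h)$ is a bounded local combination of wavelet coefficients of levels $j-m,\dots,j-1$, and conversely. The two sequences therefore have equivalent $\ell_q$ norms for $1\le q\le\infty$.

**4.2. Clusters.** Consider a list of atoms $g_1,\dots,g_n$, with repetitions allowed. Let $j_i$ and $x_i$ be their levels and centers, and put $\Gamma_j=\{i:j_i+\kappa>j\}$. A nonempty set $\mathcal C$ of indices is a **cluster at level** $j\in m\mathbb Z$ if

1. $j_i\ge j$ for all $i\in\mathcal C$;
2. $|x_i-x_{i'}|\le2^{-j}$ for all $i,i'\in\mathcal C$;
3. $|x_i-x_{i'}|>6W2^{-j}$ for all $i\in\mathcal C$ and $i'\in\Gamma_{j-m}\setminus\mathcal C$.

An index $i\in\Gamma_{j-m}$ that lies in no cluster at level $j$ is **loose** at level $j$. A node $(j,k)$ with $j\in m\mathbb Z$ is **exceptional** if $|k-2^jx_i|\le2W$ for some $i$ that is loose at level $j$. The count below is of the kind used for well-separated pair decompositions [4].

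**Lemma 4.3.** *(a) If clusters $\mathcal C,\mathcal C'$ at levels $j\ge j'$ meet, then $\mathcal C\subset\mathcal C'$. Fewer than $2n$ sets occur as clusters. The levels at which a given set is a cluster are consecutive in $m\mathbb Z$.*

*(b) There are at most $Cn$ exceptional nodes.*

*Proof.* (a) The inclusion follows from conditions 1 and 2 for $\mathcal C$ and condition 3 for $\mathcal C'$. Any two clusters are thus nested or disjoint, which gives the count. Conditions 1 and 2 persist as $j$ decreases, and condition 3 persists as $j$ increases.

(b) Let $(j,k)$ be exceptional because of $i$. The set $\{i'\in\Gamma_{j-m}:|x_{i'}-x_i|\le7W2^{-j}\}$ violates condition 1 or 2, since otherwise it would be a cluster containing $i$.

If it violates condition 1, then $j_{i'}<j<j_{i'}+\kappa+m$ and $|k-2^jx_{i'}|\le9W$ for some $i'$. At most $Cn$ nodes have this property.

To treat condition 2, choose increasing sets $E_j$, $j\in\mathbb Z$, where $E_j$ is a maximal set of centers with mutual distances greater than $2^{-j-1}$. Two centers more than $2^{-j}$ apart have different nearest points in $E_j$. So $E_j$ has two points in $B(x_i,8W2^{-j})$. Fix $q$ with $2^{q-1}\ge16W$. The two points cannot both belong to $E_{j-q}$. Hence $2^{-j}k$ is within $10W2^{-j}$ of a point of $E_j\setminus E_{j-q}$. Each center lies in $E_j\setminus E_{j-q}$ for at most $q$ values of $j$, so this case also gives at most $Cn$ nodes. $\square$

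Near a cluster, the functionals $\delta_{j,k}$ see only one local element of $V_j$. We allow for corrections $y_i$, which the algorithm will produce.

**Lemma 4.4.** *Let $j\in m\mathbb Z$ and $s_i=c_ig_i-y_i$, where*
$$y_i\in\mathcal S_j,\qquad\operatorname{supp}y_i\subset B(x_i,b2^{-j}),\qquad y_i=0\ \text{ for }i\notin\Gamma_j.\tag{4.4}$$

*(a) If $\delta_{j,k}(s_i)\neq0$, then $i\in\Gamma_{j-m}$ and $|k-2^jx_i|\le W-a2^m$.*

*(b) Let $\mathcal C$ be a cluster at level $j$, let $x$ be one of its centers, and put $u=P_j\sum_{i\in\mathcal C}s_i$. Then $u\in\mathcal S_j\cap V_j$ and $\operatorname{supp}u\subset B(x,(b+3a)2^{-j})$. Moreover*
$$\delta_{j,k}\Big(\sum_{i=1}^ns_i\Big)=\delta_{j,k}(u)\ \text{ if }|k-2^jx|\le5W,\qquad\delta_{j,k}(u)=0\ \text{ if }|k-2^jx|>W.$$

*Proof.* If $i\notin\Gamma_{j-m}$, then $s_i\in V_{j-m}$ and $\Delta_js_i=0$. Otherwise $s_i$ is supported in $B(x_i,a2^{\kappa+m-j})$, and (4.3) gives (a). The first assertions of (b) follow from (2.3) and conditions 1 and 2. The others follow from (a), conditions 2 and 3, and $\Delta_jP_j=\Delta_j$. $\square$

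Now let $R=\sum_{i=1}^nc_ig_i$. For each cluster $\mathcal C$, let $j_{\mathcal C}$ be the largest level at which it is a cluster, let $x_{\mathcal C}$ be one of its centers, and put
$$\nu_{\mathcal C}=(j_{\mathcal C},\lfloor2^{j_{\mathcal C}}x_{\mathcal C}\rfloor),\qquad u_{\mathcal C}=P_{j_{\mathcal C}}\sum_{i\in\mathcal C}c_ig_i\in Z_{\nu_{\mathcal C}}.$$
The nodes $\nu_{\mathcal C}$ are distinct, by condition 3. Lemma 4.4 and (4.2) show that $\|u_{\mathcal C}\|_p\le C|\delta_{j_{\mathcal C},k}(R)|$ for some $k$ within $W$ of $2^{j_{\mathcal C}}x_{\mathcal C}$. These nodes $(j_{\mathcal C},k)$ are distinct as well. Hence
$$\big\|(\|u_{\mathcal C}\|_p)_{\mathcal C}\big\|_{\ell_q}\le C\|(\delta_{j,k}(R))\|_{\ell_q},\qquad1\le q\le\infty.\tag{4.5}$$

The full index set is a cluster at all sufficiently coarse levels. Each $i$ therefore lies in a smallest cluster $\mathcal C(i)$, and we write $j(i)=j_{\mathcal C(i)}$. By Lemma 4.3(a), $i$ is loose at every level $j>j(i)$ for which $i\in\Gamma_{j-m}$. We decompose
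$$R=R'+\sum_{\mathcal C}v_{\mathcal C},\qquad R'=\sum_ic_i(g_i-P_{j(i)}g_i),\qquad v_{\mathcal C}=\sum_{i:\,\mathcal C(i)=\mathcal C}c_iP_{j_{\mathcal C}}g_i.\tag{4.6}$$
By Lemma 4.4(a), $\delta_{j,k}(R')=0$ unless $(j,k)$ is exceptional. Also $v_{\mathcal C}\in Z_{\nu_{\mathcal C}}$, and
$$v_{\mathcal C}=u_{\mathcal C}-P_{j_{\mathcal C}}\sum_{\mathcal C'}u_{\mathcal C'},\tag{4.7}$$
where $\mathcal C'$ runs over the maximal clusters strictly contained in $\mathcal C$. Here we used that $j_{\mathcal C'}>j_{\mathcal C}$ for these clusters.

**Proposition 4.5.** *Every $R\in\Sigma_n$ satisfies $\|R\|_p\le Cn^{1/p}\|R\|_*$.*

*Proof.* By (4.5) and (4.7), $\sum\|v_{\mathcal C}\|_p\le C\sum\|u_{\mathcal C}\|_p\le Cn\|R\|_*$. The numbers $\delta_{j,k}(v_{\mathcal C})$ vanish for $j>j_{\mathcal C}$. For each $j\le j_{\mathcal C}$ at most $C$ of them are nonzero, and by (2.1) they are bounded by $C2^{(j-j_{\mathcal C})d/p'}\|v_{\mathcal C}\|_p$.

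The nonexceptional nodes therefore contribute at most $Cn\|R\|_*$ to $\sum|\delta_{j,k}(R)|$. So do the exceptional nodes, by Lemma 4.3(b). Now apply (2.2). $\square$

**4.3. A sweep from fine to coarse levels.** For $j\in m\mathbb Z$, let $L_{j,k}h$ be the element $u\in Z_{j,k}$ that minimizes
$$\sum_{|l-k|\le W}|\delta_{j,l}(h-u)|^2 .$$
If $u\in Z_{j,k}$, then $\delta_{j,l}(u)=0$ for $|l-k|>W$, by (4.3). It follows from (4.2) that the minimizer is unique and that $\|L_{j,k}h\|_p\le C\|h\|_*$. Thus $L_{j,k}$ is a linear projection onto $Z_{j,k}$, and
$$\|L_{j,k}h\|_*\le C_0\|h\|_*\tag{4.8}$$
for some constant $C_0$. Its matrix depends only on $k$ modulo $2^m$.

Given a signal $f$ and a threshold $t\ge0$, put $f_0=f$. Carry out the following steps for $j=0,-m,-2m,\dots$

1. Call $k$ a **peak** if $|\delta_{j,k}(f_j)|>t$ and $k$ is the lexicographically first maximizer of $|\delta_{j,l}(f_j)|$ over $|l-k|\le2W$.
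2. Output $L_{j,k}f_j$ for each peak $k$. Subtract all these functions from $f_j$ to obtain $f_{j-m}$.
3. For each $l$ with $|\delta_{j,l}(f_{j-m})|>t$, output $\delta_{j,l}(f_{j-m})\,\Delta_j\phi_{j,l}$.

Let $N_t$ be the total number of outputs. When it is finite, let $A_tf$ be their sum. Every output lies in $\Sigma_C$, so $A_tf\in\Sigma_{CN_t}$.

The operators $\Delta_j$ are mutually annihilating projections, and all outputs after level $j$ lie in $V_{j-m}$. So $\Delta_j(f-A_tf)$ is the sum of the terms $\delta_{j,l}(f_{j-m})\Delta_j\phi_{j,l}$ that step 3 leaves out. This gives
$$\|f-A_tf\|_*\le Ct.\tag{4.9}$$
The essential point is to bound $N_t$.

**Proposition 4.6.** *If $f=R+w$, where $R\in\Sigma_n$ and $\|w\|_*\le\lambda:=t/(C_0+6)$, then $N_t\le Cn$.*

*Proof.* Write $R=\sum c_ig_i$. We show by induction that $f_j=w+\sum_is_{i,j}$, where the $s_{i,j}$ have the form required in Lemma 4.4 at level $j$. For $j=0$ take $s_{i,0}=c_ig_i$.

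If $k$ is a peak at level $j$, then $\delta_{j,k}(s_{i,j})\ne0$ for some $i$. We **assign** $k$ to one such $i$. By Lemma 4.4(a), $i\in\Gamma_{j-m}$. Since $\rho\le a2^m$, the function $L_{j,k}f_j\in\mathcal S_j$ is supported in $B(x_i,W2^{-j})=B(x_i,b2^{m-j})$. Define $s_{i,j-m}$ by subtracting from $s_{i,j}$ the outputs of the peaks assigned to $i$. Then (4.4) holds at level $j-m$, which completes the induction.

*Peaks near a cluster.* Let $\mathcal C$ be a cluster at level $j$, with $x$ and $u=\sum u_l\phi_{j,l}$ as in Lemma 4.4(b). Consider the entries
$$\delta_{j,l}(f_j)=\delta_{j,l}(u)+\delta_{j,l}(w),\qquad|l-2^jx|\le5W.$$
Those of modulus greater than $t$ have $|l-2^jx|\le W$. If there are none, no peak is assigned to a member of $\mathcal C$ at this level. Otherwise the first maximizer $k$ is the only peak in this range, and by condition 3 it is assigned to a member of $\mathcal C$.

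In the latter case put $U=\max|u_l|$. By (4.2), $\frac54U+\lambda>t\ge6\lambda$, so $U>4\lambda$. Therefore
$$|\delta_{j,k}(f_j)|\ge\tfrac34U-\lambda>\tfrac14U+\lambda,$$
and (4.2) forces $u_k\ne0$. Hence $|k-2^jx|\le b+4a$, and $u\in Z_{j,k}$ by the choice of $\rho$. It follows that $L_{j,k}f_j=u+L_{j,k}w$, that is,
$$P_j\sum_{i\in\mathcal C}s_{i,j-m}=-L_{j,k}w.$$
By (4.8), for all $j'\le j$ in $m\mathbb Z$ and all $l$,
$$\Big|\delta_{j',l}\Big(w+\sum_{i\in\mathcal C}s_{i,j-m}\Big)\Big|\le(C_0+1)\lambda\le t.\tag{4.10}$$
By induction on the level, no further peak is assigned to a member of $\mathcal C$ for as long as $\mathcal C$ remains a cluster.

Lemma 4.3(a) now shows that fewer than $2n$ peaks are assigned to indices that lie in a cluster at the level concerned. All other peaks are at exceptional nodes.

*Outputs of step 3.* Suppose that $|\delta_{j,l}(f_{j-m})|>t$. Then $\delta_{j,l}(s_{i,j-m})\neq0$ for some $i$. Every such $i$ lies in $\Gamma_{j-m}$ and satisfies $|l-2^jx_i|\le2W$. If $i$ belonged to a cluster $\mathcal C$ at level $j$, only $w$ and the members of $\mathcal C$ would contribute to $\delta_{j,l}(f_j)$ and $\delta_{j,l}(f_{j-m})$.

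If a peak was assigned to $\mathcal C$ at level $j$, this contradicts (4.10). If none was, then $\delta_{j,l}(f_{j-m})=\delta_{j,l}(f_j)$, which has modulus at most $t$, again a contradiction. So $i$ is loose and $(j,l)$ is exceptional. Lemma 4.3(b) completes the proof. $\square$

**Proposition 4.7.** *There is a constant $C_1$ such that, for every signal $f$ and every $n\ge1$:*

*(a) if $t>C_1n^{-1/p}\sigma_n(f)_p$, then $N_t\le C_1n$;*

*(b) if $N_t\le2C_1n$, then $\|f-A_tf\|_p\le C(\sigma_n(f)_p+n^{1/p}t)$.*

*Proof.* Let $S^*\in\Sigma_n$. Add to $S^*$ the $n$ largest wavelet terms of $f-S^*$, and call the result $R\in\Sigma_{Cn}$. By unconditionality and (2.2),
$$\|f-R\|_p\le C\|f-S^*\|_p,\qquad\|f-R\|_*\le Cn^{-1/p}\|f-S^*\|_p .$$
Taking $\|f-S^*\|_p$ close to $\sigma_n(f)_p$, we obtain (a) from Proposition 4.6. For (b), apply Proposition 4.5 to $R-A_tf\in\Sigma_{Cn}$ and use (4.9). $\square$

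**4.4. Proof of Theorem 4.2.** We first bound the cost of one sweep. At level $j$ we store only the scaling coefficients of $P_jf_j$. They occupy a lattice cube of side at most $C(1+2^jM^{1/d})$, and the work at that level is proportional to their number. We stop when $C_2$ times their $\ell_1$ norm is at most $t$. Here $C_2$ is chosen so that this implies $\|P_jf_j\|_*\le t$, after which there can be no more outputs.

After $O(\log 2M)$ steps the cube has bounded size. Suppose that $q$ further consecutive steps, starting from $u=P_jf_j$, have no peak. Then no entry exceeds $t$ during these steps, so
$$\|u-P_{j-qm}u\|_p\le Cqt,\qquad\|P_{j-qm}u\|_p\le C2^{-qmd/p'}\|u\|_p .$$
For a large fixed $q$, these inequalities imply the stopping condition. A sweep therefore stops, or produces more than $C_1n$ outputs, within $O(\log M+n)$ steps and $O(M+n)$ operations.

Call $t$ **accepted** if $N_t\le C_1n$, and **rejected** otherwise. By Proposition 4.7, every rejected $t$ is at most $C_1n^{-1/p}\sigma_n(f)_p$, and it suffices to find an accepted $t\le Cn^{-1/p}\sigma_n(f)_p$. If $0$ is accepted, we are done. Otherwise start with the rejected value $t_-=0$ and the accepted value $t_+=C_2\sum|c_k|$.

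We use parametric search [18], simulating the test for all $t\in[t_-,t_+)$ at once. The threshold enters only through questions of the form "is $s>t$?". If $s\le t_-$ or $s\ge t_+$, the answer is the same throughout the interval. Otherwise we test $s$ by a separate sweep, and replace $t_+$ by $s$ if it is accepted and $t_-$ by $s$ if it is not.

At the end, every $t\in[t_-,t_+)$ behaves like $t_-$ and is rejected. So the accepted value $t_+$ is at most $C_1n^{-1/p}\sigma_n(f)_p$. The simulation asks $O(M+n)$ questions, each at a cost of $O(M+n)$.

If the error $\zeta\|f\|_p$ is allowed, we instead bisect over the values $2^{-i}C_2\sum|c_k|$, where $0\le i\le C+\log_2(Mn/\zeta)$. This finds an accepted $t$ such that either $t/2$ is rejected or $Cn^{1/p}t\le\zeta\|f\|_p$. The cost is at most $C$ times (4.1). $\square$

**4.5. Cutting an $n$-term sum.** From now on $p=2$ and all atoms have integral zero. We write $\nu=(j,k)$ and $\nu'=(j',k')$ for nodes. They are **$H$-close** if
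$$|j-j'|\le H\quad\text{and}\quad|2^{-j}k-2^{-j'}k'|\le H2^{-\min(j,j')}.$$
The number of nodes $H$-close to a given node is bounded in terms of $H$ and $d$. Fix $H_0\ge\max(\kappa,4a)$ such that each $Y_\nu$ lies in the span of the atoms whose nodes are $H_0$-close to $\nu$. For a set $\Omega$ of nodes, let $\partial\Omega$ consist of the nodes that are $H_0$-close both to a node in $\Omega$ and to a node outside $\Omega$.

We need a standard almost orthogonality estimate.

**Lemma 4.8.** *There are numbers $\Lambda(\nu,\nu')\ge0$ such that, for $y\in Y_\nu$ and $y'\in Y_{\nu'}$,*
$$2|\langle y,y'\rangle|\le\Lambda(\nu,\nu')\|y\|_2^2+\Lambda(\nu',\nu)\|y'\|_2^2,\qquad\sum_{k'}\Lambda(\nu,(j',k'))\le C2^{-\gamma|j-j'|/2}.$$
*They vanish unless the two centers are within $2\rho2^{-\min(j,j')}$ of each other. In particular, $\|\sum y_\nu\|_2^2\le C\sum\|y_\nu\|_2^2$ whenever $y_\nu\in Y_\nu$.*

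*Proof.* Let $G(\nu,\nu')$ be the supremum of $|\langle y,y'\rangle|$ over unit vectors $y\in Y_\nu$, $y'\in Y_{\nu'}$. Put $\Lambda(\nu,\nu')=2^{(j-j')(d-\gamma)/2}G(\nu,\nu')$. The first inequality and the vanishing property are then immediate. For the sum we may assume that $j=0$. Note that $\|y'\|_\infty\le C2^{j'd/2}$.

If $j'\le0$, at most $C$ values of $k'$ contribute, and each has $G\le C2^{j'd/2}$.

If $j'>0$, let $B'=B(2^{-j'}k',\rho2^{-j'})$. Since $\int y'=0$,
$$|\langle y,y'\rangle|\le C2^{j'd/2}\int_{B'}|y-\operatorname{avg}_{B'}y|.$$
Sum this over an orthonormal basis of $Y_\nu$ and over $k'$. The cubes $B'$ have bounded overlap, so the $L_1$ regularity of $\phi$ gives $\sum_{k'}G\le C2^{j'(d/2-\gamma)}$. In both cases the stated bound follows. $\square$

For a sum $R=\sum c_ig_i$, let $R_\Omega$ be the sum of the terms whose nodes lie in $\Omega$. Because of cancellation, $R_\Omega$ can be arbitrarily large compared with $R$. The next result shows that a correction on the boundary of $\Omega$ cures this.

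**Proposition 4.9.** *Let $R=\sum_{i=1}^nc_ig_i$. There are a set $\mathcal N$ of at most $Cn$ nodes and a finite expansion $R=\sum_\nu y_\nu$, with $y_\nu\in Y_\nu$, such that $\sum\|y_\nu\|_2^2\le C\|R\|_2^2$ and, for every set $\Omega$ of nodes,*
$$\sum_{\nu\in\Omega}y_\nu-R_\Omega\ \in\sum_{\nu\in\mathcal N\cap\partial\Omega}Y_\nu.\tag{4.11}$$

*Proof.* We use the decomposition (4.6). Let $y_\nu$ be the sum of the wavelet terms of $R'$ at the node $\nu$, plus $v_{\mathcal C}$ if $\nu=\nu_{\mathcal C}$.

The wavelets form a Riesz basis, so (4.5) gives $\sum\|u_{\mathcal C}\|_2^2\le C\|R\|_2^2$. By (4.7) and Lemma 4.8, the same bound holds for $\sum\|v_{\mathcal C}\|_2^2$. Using Lemma 4.8 again, we get $\|R'\|_2\le C\|R\|_2$. This proves the norm estimate.

Put $\nu(i,j)=(j,\lfloor2^jx_i\rfloor)$ and
$$\mathcal N=\{\nu(i,j):1\le i\le n,\ j(i)\le j\le j_i\}.$$
For such $i$ and $j$, let $j^+$ be the least multiple of $m$ greater than $j$. Then $i$ is loose at level $j^+$, so $\nu(i,j^+)$ is exceptional. This node and the value of $j$ determine $\nu(i,j)$. Hence $\#\mathcal N\le Cn$.

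Let $\Pi_\Omega$ be the coordinate projection onto the wavelets with nodes in $\Omega$. Write $\equiv$ for equality modulo the right side of (4.11). It suffices to prove, for each $i$, that
$$\Pi_\Omega(g_i-P_{j(i)}g_i)+1_\Omega(\nu_{\mathcal C(i)})P_{j(i)}g_i\equiv1_\Omega(\nu(i,j_i))\,g_i.\tag{4.12}$$
For $j(i)\le j\le j_i$, put $h_j=P_jg_i$ and $\chi_j=1_\Omega(\nu(i,j))$. Also put $h_{j_i+1}=g_i$ and $\chi_{j(i)-1}=1_\Omega(\nu_{\mathcal C(i)})$.

Fix $j$ with $j(i)\le j\le j_i$. By (2.3), $h_j\in Y_{\nu(i,j)}$. The difference $h_{j+1}-h_j$ is a combination of wavelets with levels in $[j,j+\kappa)$ and centers in $B(x_i,2a2^{-j})$. These wavelets lie in $Y_{\nu(i,j)}$. Their nodes, and the node that defines $\chi_{j-1}$, are $H_0$-close to $\nu(i,j)$. Consequently
$$\Pi_\Omega(h_{j+1}-h_j)\equiv\chi_j(h_{j+1}-h_j),\qquad\chi_jh_j\equiv\chi_{j-1}h_j .$$
Indeed, both relations are equalities if $\nu(i,j)\notin\partial\Omega$, and otherwise all four expressions are $\equiv0$. Thus $\Pi_\Omega(h_{j+1}-h_j)\equiv\chi_jh_{j+1}-\chi_{j-1}h_j$. Summing over $j$ gives (4.12). $\square$

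**4.6. Proof of Theorem 4.1.** Let $S\in\Sigma_{Cn}$ be the output of Theorem 4.2. Put $e=f-S$ and $\sigma=\sigma_n(f)_2$. Let $\eta>0$ be small in terms of $\varepsilon$; constants written $C$ do not depend on $\eta$. We shall compute, in $C_\varepsilon(M+n)$ operations, a combination $A$ of at most $(1+\varepsilon)n$ atoms with
$$\|f-A\|_2\le\sigma+C\sqrt\eta\,(\sigma+\|e\|_2).\tag{4.13}$$
Both assertions of the theorem follow from this.

*Truncation.* By Section 4.4, $e\in V_0$ is supported in a cube of side $\ell\le2^{C(\log M+n)}$. At level $j<0$ it has at most $C(1+2^{jd}M)$ nonzero wavelet coefficients, which are obtained from the entries left by the sweep. Let $j_*$ be the largest integer with $(2^{j_*}\ell)^d\le\eta$. By (2.1), $\|P_{j_*}e\|_2\le C\sqrt\eta\,\|e\|_2$.

Subtracting $P_{j_*}e$ from both $f$ and $e$ affects only the constant in (4.13). We may therefore assume that $e$ is a known sum of at most $C_\varepsilon(M+n)$ wavelet terms.

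*Partitions.* Let $H\ge H_0$ and $T$ be large integers. For $s,s'\in\{0,\dots,T-1\}$, partition the nodes into the **cells**
$$\Omega=\{(j,k):\ j_0\le j<j_0+T,\ \ 2^{j_0-j}k\in s'\mathbf 1+T(l+[0,1)^d)\},\qquad j_0\in s+T\mathbb Z,\ \ l\in\mathbb Z^d.$$
A node is **marginal** if it is $H$-close to a node of another cell.

Fix a node. For all but $2H$ values of $s$, the nodes $H$-close to it share its value of $j_0$. Their points $2^{j_0-j}k$ are then within $H$ of its own, so at most $d(2H+1)$ values of $s'$ make it marginal. Once $H$ is chosen, we can thus choose $T$ so that every node is marginal for at most a fraction $\eta$ of the $T^2$ partitions.

*Decoupling the cells.* Let $\Omega^+$ be the set of nodes that can be reached from $\Omega$ in two $H_0$-close steps. In any of the partitions, a node lies in at most $C$ of the sets $\Omega^+$. By Lemma 4.8, the sum
$$\sum_{\Omega'\ne\Omega}\ \sum_{\nu'\in(\Omega')^+}\Lambda(\nu,\nu')\tag{4.14}$$
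is bounded by a constant $C_3$ independent of $H$ and $T$.

If $\nu\in\Omega$ is not marginal, the nonzero terms of (4.14) have $|j-j'|\ge q(H)$, where $q(H)\to\infty$ as $H\to\infty$. We fix $H$ so that (4.14) is at most $\eta$ in this case. Put $w_\Omega(\nu)=\eta$ for nonmarginal $\nu\in\Omega$, and $w_\Omega(\nu)=C_3$ for the other $\nu\in\Omega^+$.

For finitely many sums $h_\Omega=\sum_{\nu\in\Omega^+}y^\Omega_\nu$, with $y_\nu^\Omega\in Y_\nu$, Lemma 4.8 bounds the cross terms and gives
$$\Big|\,\Big\|\sum_\Omega h_\Omega\Big\|_2^2-\sum_\Omega\|h_\Omega\|_2^2\,\Big|\le\sum_\Omega\sum_{\nu\in\Omega^+}w_\Omega(\nu)\|y^\Omega_\nu\|_2^2.\tag{4.15}$$
On the finite-dimensional space $\sum_{\nu\in\Omega^+}Y_\nu$, define the quadratic form
$$J_\Omega(h)=\|h\|_2^2+\min\Big\{\sum_{\nu\in\Omega^+}w_\Omega(\nu)\|y_\nu\|_2^2:\ h=\sum_{\nu\in\Omega^+}y_\nu,\ y_\nu\in Y_\nu\Big\}.$$
Then (4.15) implies
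$$\Big\|\sum_\Omega h_\Omega\Big\|_2^2\le\sum_\Omega J_\Omega(h_\Omega).\tag{4.16}$$

*The algorithm.* For each partition put $f_\Omega=S_\Omega+\Pi_\Omega e$, so that $f=\sum f_\Omega$. Cells with $f_\Omega=0$ receive no atoms. For each of the at most $C_\varepsilon(M+n)$ other cells, compute
$$E_\Omega(k)=\min\{J_\Omega(f_\Omega-A_\Omega):\ A_\Omega\text{ combines at most $k$ atoms with nodes in }\Omega^+\}$$
for $0\le k\le K$, where $K=K(\varepsilon)$ bounds the number of such atoms. This requires one least squares problem for each subset of these atoms. Up to dilation and translation, only finitely many matrices occur.

Let $n'=\lfloor(1+\varepsilon/2)n\rfloor$. Next we find integers $k_\Omega$ such that
$$\sum k_\Omega\le(1+\varepsilon)n,\qquad\sum E_\Omega(k_\Omega)\le\min\Big\{\sum E_\Omega(k'_\Omega):\sum k'_\Omega\le n'\Big\}.\tag{4.17}$$
If $\varepsilon n<2K$, dynamic programming gives the exact minimum in $C_\varepsilon(M+n)$ operations.

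Otherwise we proceed as in bit allocation [22]. Replace each nonincreasing function $E_\Omega$ by its greatest convex minorant. The resulting problem is solved by taking the $n'$ largest decrements, which can be selected in linear time. Break ties first by cell and then by $k$. Then at most one $k_\Omega$ fails to be a vertex of its minorant. We increase it to the next vertex, using at most $K\le\varepsilon n/2$ more atoms. The minorants agree with the $E_\Omega$ at their vertices, so (4.17) holds.

We keep the partition with the least value of $\sum E_\Omega(k_\Omega)$ and output the sum $A$ of the corresponding minimizers. By (4.16), $\|f-A\|_2^2\le\sum E_\Omega(k_\Omega)$.

*Comparison with an arbitrary $n$-term sum.* Let $S^*\in\Sigma_n$ and $D=\|f-S^*\|_2+\|e\|_2$. Apply Proposition 4.9 to $R=S^*-S$, using the concatenated list of terms. Since $\|R\|_2\le D$, the functions $z_\nu=\Pi_{\{\nu\}}e-y_\nu\in Y_\nu$ satisfy
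$$f-S^*=\sum_\nu z_\nu,\qquad\sum_\nu\|z_\nu\|_2^2\le CD^2.$$
By Markov's inequality, some partition satisfies both
$$\#\{\nu\in\mathcal N:\nu\text{ marginal}\}\le C\eta n,\qquad\sum_{\nu\text{ marginal}}\|z_\nu\|_2^2\le C\eta D^2 .$$
For this partition put
$$A^*_\Omega=f_\Omega-\sum_{\nu\in\Omega}z_\nu=S^*_\Omega+\Big(\sum_{\nu\in\Omega}y_\nu-R_\Omega\Big).$$
By (4.11), $A^*_\Omega$ uses the atoms of $S^*_\Omega$ and at most $C\,\#(\mathcal N\cap\partial\Omega)$ others, all with nodes in $\Omega^+$. A node in $\partial\Omega$ is marginal and lies in at most $C$ of the boundaries. The total number of atoms is therefore an integer not exceeding $n+C\eta n$. It is at most $n'$ once $C\eta\le\varepsilon/2$.

By (4.15),
$$\sum_\Omega J_\Omega(f_\Omega-A^*_\Omega)\le\|f-S^*\|_2^2+2\sum_\Omega\sum_{\nu\in\Omega}w_\Omega(\nu)\|z_\nu\|_2^2\le\|f-S^*\|_2^2+C\eta D^2 .$$
Replacing $A^*_\Omega$ by $0$ when $f_\Omega=0$ increases neither this sum nor the number of atoms. So (4.17) gives
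$$\|f-A\|_2^2\le\|f-S^*\|_2^2+C\eta D^2 .$$
Taking the infimum over $S^*$ proves (4.13). $\square$

## 5. A hardness result and open questions

**5.1. The extra terms are necessary.** Let $\psi^H$ be the Haar wavelet on $\mathbb R$. The dictionary $X_2(\psi^H)$ is the simplest of the oversampled framelet systems in [15], and Theorem 4.1 applies to it. In contrast with [9, 20], the dictionary in the next theorem is fixed.

**Theorem 5.1.** *For the dictionary $X_2(\psi^H)$, it is NP-hard to decide, given $n$ and a signal $f$ with rational coefficients, whether $f\in\Sigma_n$. Hence, unless P = NP, no polynomial-time algorithm returns $A\in\Sigma_n$ with $\|f-A\|_2\le c\,\sigma_n(f)_2$, for any finite $c$.*

*Proof.* An algorithm of the stated kind returns $A=f$ exactly when $f\in\Sigma_n$, so the second assertion follows from the first.

Up to normalization, the atoms are the derivatives of the hat functions
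$$h_{x,s}(y)=(1-|y-x|/s)_+,\qquad s\in2^{\mathbb Z},\ x\in s\mathbb Z .$$
It is therefore enough to treat sums of hats, and then to differentiate and dilate. We reduce from the NP-complete subset sum problem [16]. Given positive integers $s_1,\dots,s_N,T$, it asks whether $\sum\epsilon_is_i=T$ for some $\epsilon_i\in\{0,1\}$. By appending copies of $T+1$, we may assume that $N\ge2$ is a power of two.

*A quotient of the dictionary.* Let $E$ be the space of continuous piecewise linear functions with knots in $\frac18\mathbb Z$ and support in $[0,N]$. Its dimension is $8N-1$. Let $e_i,e_i'$, $1\le i\le N$, be the standard basis of $\mathbb R^{2N}$, and put $e_0=e_{N+1}=0$. Define
$$\Phi h=\sum_{i=1}^N\big(h(i-1)-2h(i-\tfrac12)+h(i)\big)e_i+\sum_{i=1}^N\big(h(i-\tfrac34)-2h(i-\tfrac58)+h(i-\tfrac12)\big)e_i'.$$
Direct evaluation shows that the hats with nonzero image are the following.

| $x$ | $s$ | $\Phi h_{x,s}$ |
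|---|---|---|
| $i$, where $0\le i\le N$ | $\le\frac12$ | $e_i+e_{i+1}$ |
| $i-\frac12$ | $\frac12$ or $\frac14$ | $-2e_i$ |
| $i-\frac12$ | $\le\frac18$ | $e_i'-2e_i$ |
| $i-\frac34$ | $\le\frac18$ | $e_i'$ |
| $i-\frac58$ | $\le\frac18$ | $-2e_i'$ |

Let $\mathcal V$ be the set of these images. The Faber–Schauder basis of $E$ consists of the hats $h_{i,1}$, $0<i<N$, and the hats $h_{x,s}\in E$ with $s\in\{\frac12,\frac14,\frac18\}$ and $x/s$ odd. Among these, only $h_{i-1/2,1/2}$ and $h_{i-5/8,1/8}$ have nonzero image. The others, say $h_1,\dots,h_{6N-1}$, form a basis of $E\cap\ker\Phi$.

*Hyperplanes spanned by $\mathcal V$.* Let $w=\sum(w_ie_i+w_i'e_i')$ be normal to a hyperplane spanned by elements of $\mathcal V$. Up to a scalar, $w$ is determined by those of the equations
$$w_i=0,\qquad w_i'=0,\qquad w_i'=2w_i,\qquad w_i+w_{i+1}=0$$
that it satisfies. If $w_i'\notin\{0,2w_i\}$ for some $i$, then $e_i'$ satisfies the same equations, so $w$ is a multiple of $e_i'$.

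Otherwise take a maximal interval $I$ of indices on which the $w_i$ are nonzero and consecutive ones sum to zero. The restriction of $w$ to $I$ satisfies the same equations. Hence $w$ is a multiple of
$$\sum_{i\in I}(-1)^i(e_i+2\epsilon_ie_i'),\qquad\epsilon_i\in\{0,1\}.\tag{5.1}$$

Put $G=1+\sum s_i$. Let $a_i=G$ for $i<N$ and $a_N=-(N-1)G-T$, and set
$$z=\sum_i(-1)^i(a_ie_i+\tfrac12s_ie_i').$$
Then $z$ is not orthogonal to any $e_i'$. Its inner product with (5.1) is $\sum_{i\in I}(a_i+\epsilon_is_i)$. This is positive if $N\notin I$, and negative if $N\in I$ but $1\notin I$. For $I=\{1,\dots,N\}$ it equals $\sum\epsilon_is_i-T$.

So if $z$ lies in a hyperplane spanned by elements of $\mathcal V$, the instance is solvable. Conversely, given a solution, $z$ lies in the span of the $2N-1$ independent vectors $e_i+e_{i+1}$ ($1\le i<N$) and $e_i'-2\epsilon_ie_i$ ($1\le i\le N$). These are images of hats in $E$.

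*Lifting to $E$.* Let $h_0$ be the combination of the $h_{i-1/2,1/2}$ and $h_{i-5/8,1/8}$ with $\Phi h_0=z$. Put
$$h=\sum_{\mu=0}^{6N-1}Q^\mu h_\mu,\qquad Q=1+64N\,D\,\big\lceil1+\|h_0\|_\infty\big\rceil,\qquad D=(8N)!\,(8N)^{8N}.$$
These data have polynomial bit length. If the instance is solvable, then $h$ is a combination of at most $(2N-1)+(6N-1)=8N-2$ hats.

Conversely, suppose that $h$ is a combination of $8N-2$ hats, of any widths and centers. For a continuous function $g$, let $\pi g\in E$ be obtained by subtracting the affine interpolant of $g$ at $0$ and $N$, and then interpolating on $\frac18\mathbb Z\cap[0,N]$. Then $\pi$ is a projection onto $E$, and $\Phi\pi=\Phi$. It annihilates the hats with $s\ge N$. For every other hat $g$, the nodal values of $8N\pi g$ are integers of modulus at most $8N$.

Thus $h=\pi h$ lies in a hyperplane of $E$ spanned by vectors $\pi g$, with $g$ a hat. By Cramer's rule, this hyperplane is the kernel of a functional $\ell$ whose coefficients in the nodal values are integers of modulus at most $D$. The numbers $8\ell(h_\mu)$ are integers of modulus less than $Q$, and $\sum_\mu Q^\mu\,8\ell(h_\mu)=0$. The first nonzero one would be divisible by $Q$, so they all vanish.

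The hyperplane therefore contains $E\cap\ker\Phi$. Its image under $\Phi$ is a hyperplane that is spanned by elements of $\mathcal V$ and contains $z$. Hence the instance is solvable. $\square$

*Remark 5.2.* For this dictionary, Theorems 4.1 and 5.1 can be read in the same model of computation. If $m$ is even and the constants are chosen rational, the algorithm only applies fixed rational matrices a polynomial number of times, evaluates rational quadratic forms, and compares rational combinations of the results. It therefore runs in polynomial time in the bit model as well.

**5.2. Open questions.** We do not know whether Theorem 4.1 holds in $L_p$ for $p\ne2$. The decoupling (4.15) uses the inner product, and in $L_p$ distant levels do interact. We also do not know whether Theorem 5.1 holds for every redundant spline framelet system with rational masks. Finally, oversampling ratios that are not powers of two fall outside our setting, since the atoms then need not lie in any $V_j$.

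## 6. Conclusion

For spline framelets with finite masks and a positive fundamental function, the gain that redundancy offers on an individual signal can be realized in polynomial time. In $L_2$ the loss is an arbitrarily small fraction of the error and of the number of terms. Theorem 5.1 shows that the loss in the number of terms cannot be removed in general, unless P = NP.

The constant $C_\varepsilon$ comes from an exhaustive search in each cell and is enormous, so the second stage should be read as a result on complexity. The first stage is much simpler. It consists of a pyramid transform, small fixed least squares fits at local maxima, and thresholding, and one sweep costs $O(M+N_t)$ operations. By Proposition 4.7, for every threshold $t$ and every $n\geq1$,
$$C_1n<N_t\le2C_1n\quad\Longrightarrow\quad A_tf\in\Sigma_{Cn}\ \text{ and }\ \|f-A_tf\|_p\le C\sigma_n(f)_p .$$
A single sweep is thus near-best for the number of terms it produces, as hard thresholding is in a wavelet basis. We have not tested it numerically.
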